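\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

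\title{A Short Proof of Attribute-Efficient Learning of Sparse Halfspaces with Constant Malicious Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse halfspaces can be learned from few samples even when an adversary supplies a constant fraction of them. Zeng and Shen proved that, for a mixture of logconcave distributions with a margin, soft outlier removal followed by hinge loss minimization learns an $s$-sparse halfspace in $\R^d$ from $O(s^2\log^5 d)$ samples. We give a short proof of their theorem for the same algorithm. The output has small loss because the target does. By averaging, each mixture component then contains one sample that forces the output and the target to agree, with a margin, on the mean of that component. The argument uses no optimality conditions, dense pancakes, covering numbers or empirical process theory. Its only probabilistic tools are the logconcave tail bound and the scalar Bernstein inequality. It also lowers the sample size to $O(s^2\log d+s\log^3 d)$.
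\end{abstract}

\section{Introduction}

A learner is \emph{attribute-efficient} if its sample size grows polynomially with the number $s$ of relevant attributes and only polylogarithmically with the total number $d$. It is natural to ask whether this economy survives corruption of the data. We consider the question for halfspaces in the malicious noise model of Valiant~\cite{Val85} and Kearns and Li~\cite{KL93}.

Without assumptions on the distribution, error $\epsilon$ is attainable only at noise rate $O(\epsilon)$~\cite{KL93}. Talwar~\cite{Tal20} showed that a margin, combined with concentration of the marginal, lets hinge loss minimization withstand a constant rate of adversarial label noise. Shen~\cite{She25} reached a constant rate of malicious noise by reweighting the samples, and Zeng and Shen~\cite{ZS25} made that result attribute-efficient. Their learning problem is the following.

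\begin{definition}[Learning sparse halfspaces with malicious noise]
Fix a unit vector $w^*\in\R^d$ with at most $s<d$ nonzero entries, and a distribution $\D$ on $\R^d\times\{-1,+1\}$ under which $y=\sign(w^*\cdot x)$. At each call, the oracle $\EX(\D,w^*,\eta)$ tosses an independent coin. With probability $1-\eta$ it outputs a fresh draw from $\D$, called a \emph{clean} sample. Otherwise an adversary chooses the output. The learner must find, with probability at least $1-\delta$, a vector $\hat w$ for which $\err_\D(\hat w):=\Pr_{(x,y)\sim\D}(y\ne\sign(\hat w\cdot x))$ is at most $\epsilon$.
\end{definition}

The proofs in all three papers study the subgradients of the hinge loss at its minimizer. In this paper we show that the \emph{value} of the loss is enough. This gives a proof of the main theorem of~\cite{ZS25} in about two pages.

\subsection{Main result}

We make the two assumptions of~\cite{ZS25}.

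\begin{assumption}[Large-margin]\label{ass:margin}
Every clean sample $(x,y)$ satisfies $y\,w^*\cdot x\ge\gamma$.
\end{assumption}

\begin{assumption}[Mixture of logconcaves]\label{ass:mixture}
The law of $x$ under $\D$ is $\frac1k\sum_{j=1}^k\D_j$. Each component $\D_j$ is logconcave, its mean satisfies $\norm{\mu_j}_2\le r$, and its covariance satisfies $\Sigma_j\preceq\sigma^2I_d$, where $\sigma=1/\sqrt d$.
\end{assumption}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$, and let Assumptions~\ref{ass:margin} and~\ref{ass:mixture} hold with
\[
\gamma\ge\frac{8(\log\frac1\epsilon+1)}{\sqrt d},\qquad r\le2\gamma,\qquad 0<\eta\le\eta_0\le\frac1{2^9k^2}.
\]
If Algorithm~\ref{alg:main} draws
\begin{equation}\label{eq:n}
n\ge C\left(k\Big(s^2+s\log^2\frac d{\eta_0}\Big)\log\frac{kd}\delta+\frac1{\eta_0}\log\frac2\delta\right)
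\end{equation}
samples from $\EX(\D,w^*,\eta)$, then it runs in polynomial time and, with probability at least $1-\delta$, its output satisfies $\err_\D(\hat w)\le\epsilon$.
\end{theorem}

\begin{remark}[Comparison to existing works]
Theorem~\ref{thm:main} contains the main theorem of~\cite{ZS25}. That theorem has the same conditions on $\gamma$ and $r$, takes $k\le64$ and a constant $\eta_0\le2^{-28}$, and uses on the order of $s^2\log^5d\,\log^2\frac1{\epsilon\delta}$ samples. For $k\le64$ we allow any $\eta_0\le2^{-21}$, and for constant $\eta_0$ the right side of~\eqref{eq:n} is $O((s^2+s\log^2d)\log\frac d\delta)$, which is within their bound. As usual, logarithms in asymptotic bounds are read as at least $1$. An additive term $\frac1{\eta_0}\log\frac1\delta$ appears in their proof as well.
\end{remark}

\begin{remark}[Constant noise rate]
Zeng and Shen remark, without proof, that optimizing their constants would give the rate $2^{-9}/k^2$. Theorem~\ref{thm:main} confirms that this rate is tolerated.
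\end{remark}

\subsection{Technical contributions}

{\bfseries Loss values instead of gradients.}\
The proof in~\cite{ZS25} writes down the Karush--Kuhn--Tucker conditions for an $L_1$ and an $L_2$ constraint, builds a test direction from the two multipliers, and bounds subgradients along it, with separate cases for interior and boundary optima. We use only that the loss of $\hat w$ is at most that of $w^*$. The latter is $O(\sqrt{\eta_0})$ per sample, by Cauchy--Schwarz.

{\bfseries One witness per component instead of dense pancakes.}\
Read directly, such a loss bound suggests an error of order $\sqrt{\eta_0}$, which may be far above $\epsilon$. Earlier proofs therefore show that most test points have many clean samples in a slab around them, called a dense pancake. Making this uniform over directions takes a covering argument. We observe that it suffices to classify the $k$ means with margin $\gamma/4$, since the tail bound then gives error $\epsilon$. For each mean, a single sample certifies this, and that sample is found by averaging.

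{\bfseries One second-moment bound for both steps.}\
In~\cite{ZS25}, feasibility of outlier removal needs a second uniform convergence argument, based on Adamczak's inequality, Orlicz norms and Rademacher complexity. Here one bound on the centered second moments gives both feasibility and the witnesses. Outlier removal may discard a small fraction of the data, so the analysis can ignore clean samples with a large coordinate. What remains is bounded, and Bernstein's inequality applies to each matrix entry.

\subsection{Related works}

The statement and the algorithm are due to Zeng and Shen~\cite{ZS25}, who build on~\cite{Tal20,She25}. The gradient and pancake framework has since been used for multiclass classifiers by Adhikari and Zeng~\cite{AZ26}, and with higher-degree outlier removal by Li~\cite{Li26}. We know of no earlier proof of the theorem that avoids this framework.

Several of our steps are borrowed. Soft outlier removal comes from Awasthi, Balcan and Long~\cite{ABL17}, following the outlier removal of Klivans, Long and Servedio~\cite{KLS09}. Bounding the hinge loss of corrupted samples through the weighted variance, as in Lemma~\ref{lem:target}, is also an idea of~\cite{ABL17}, where it is used inside a localization scheme at noise rate $O(\epsilon)$. The semidefinite relaxation is that of d'Aspremont et al.~\cite{dEJL07}. Balakrishnan et al.~\cite{BDLS17} brought it to robust estimation, and Shen and Zhang~\cite{SZ21} to halfspaces. Controlling it by entrywise deviations is standard in sparse estimation. Passing to a large well-behaved subset of the clean data is standard in robust statistics; Diakonikolas et al.~\cite{DKLP22} combine it with coordinatewise truncation for sparse means. Our contribution is the witness argument (Theorem~\ref{thm:correct}), which makes these elementary steps sufficient.

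\section{Preliminaries}

{\bfseries Norms and constraint sets.}\
Logarithms are natural, and $[n]=\{1,\dots,n\}$. For a matrix $H$, write $\norm H_1=\sum_{a,b}\abs{H_{ab}}$. Let
\[
\W=\{w:\norm w_2\le1,\ \norm w_1\le\sqrt s\},\qquad
\M=\{H\succeq0:\tr H\le1,\ \norm H_1\le s\}.
\]
For $H\succeq0$ the trace is the nuclear norm, so these are the sets of~\cite{ZS25}. We have $w^*\in\W$, and $ww^\top\in\M$ for every $w\in\W$.

{\bfseries Hinge loss.}\
For a sample set $S=\{(x_i,y_i)\}_{i=1}^n$ and weights $q\in[0,1]^n$, put
\[
\ell_i(w)=\max\Big\{0,\,1-\frac{y_i\,w\cdot x_i}\gamma\Big\},\qquad
\ell(w;q\circ S)=\sum_{i=1}^nq_i\,\ell_i(w).
\]

{\bfseries Parameters.}\
Set $m=n/k$, $\xi=2\eta_0$ and $\bar\sigma=2\sqrt{\sigma^2+r^2}$. The hypotheses of Theorem~\ref{thm:main} are in force from now on. They give
\begin{equation}\label{eq:par}
\sigma\le\frac\gamma8,\qquad
\bar\sigma\le2(\sigma+r)\le\frac{17\gamma}4,\qquad
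\sqrt\xi\,n\le\frac m{16},\qquad
\xi n\le\frac m{256}.
\end{equation}

{\bfseries Regular sample sets.}\
Besides the margin, we need only the following property of the sample.

\begin{definition}[Regularity]\label{def:regular}
The set $S$ is \emph{regular} if there are disjoint sets $G_1,\dots,G_k$ of indices of clean samples, whose union $G$ has $\abs G\ge(1-\xi)n$, such that for every $j\in[k]$ and $H\in\M$,
\begin{equation}\label{eq:regular}
\abs{G_j}\ge\frac78m
\qquad\text{and}\qquad
\sum_{i\in G_j}z_i^\top Hz_i\le\frac32\sigma^2m.
\end{equation}
Here $z_i:=x_i-\mu_j$ for $i\in G_j$.
\end{definition}

\section{Algorithm}

Algorithm~\ref{alg:main} is the algorithm of~\cite{ZS25}, with its subroutine written in line and the sample size left as a parameter.

\begin{algorithm}[ht]
\caption{Main Algorithm (Zeng and Shen)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\EX(\D,w^*,\eta)$, sample size $n$, parameters $s,\gamma,r,\eta_0$.
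\ENSURE A halfspace $\hat w$.
\STATE Call the oracle $n$ times to obtain $S=\{(x_i,y_i)\}_{i=1}^n$.
\STATE Find any weight vector $q$ satisfying~\eqref{eq:soft}.
\STATE Return a minimizer $\hat w$ of $\ell(w;q\circ S)$ over $w\in\W$.
\end{algorithmic}
\end{algorithm}

\subsection{Soft outlier-removal}

Step 2 keeps almost all of the weight while capping the second moment. Call $q$ \emph{feasible} if
\begin{equation}\label{eq:soft}
q\in[0,1]^n,\quad
\sum_{i=1}^nq_i\ge(1-\xi)n,\quad
F(q):=\max_{H\in\M}\frac1n\sum_{i=1}^nq_i\,x_i^\top Hx_i\le\bar\sigma^2.
\end{equation}
Our analysis holds for every feasible $q$.

\subsection{Attribute-efficient hinge loss minimization}

Step 3 is a convex program. Our analysis covers every $\hat w\in\W$ whose loss is within $1/30$ of the minimum, so it applies both to exact minimizers and to the output of a numerical solver. Running time is measured in the bit length of the samples and parameters.

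\section{Analysis}

Section~\ref{sec:loss} is deterministic and shows that the algorithm is correct on regular sample sets. Section~\ref{sec:sample} states that the sample is regular with high probability. Section~\ref{sec:proof} combines the two.

\subsection{Loss analysis}\label{sec:loss}

\begin{theorem}[Correctness of any halfspace with small loss]\label{thm:correct}
Let $S$ be regular and let $q$ be feasible. Every $w\in\W$ with $\ell(w;q\circ S)\le m/3$ satisfies $\err_\D(w)\le\epsilon$.
\end{theorem}

\begin{proof}
Fix $j\in[k]$. Since $\sum_{i=1}^n(1-q_i)\le\xi n$, the weight of $G_j$ is
\[
Q:=\sum_{i\in G_j}q_i\ge\frac78m-\xi n\ge\frac56m.
\]
For $u\in\{w,w^*\}$, Cauchy--Schwarz and~\eqref{eq:regular} with $H=uu^\top$ give
\[
\frac1Q\sum_{i\in G_j}q_i\abs{u\cdot z_i}
\le\Big(\frac1Q\sum_{i\in G_j}(u\cdot z_i)^2\Big)^{1/2}
\le\sqrt{\frac95}\,\sigma\le\frac7{40}\gamma.
\]
Also $\frac1Q\sum_{i\in G_j}q_i\,\ell_i(w)\le\frac m{3Q}\le\frac25$. Adding the three weighted averages, we find a \emph{witness} $i\in G_j$ with
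\[
\gamma\,\ell_i(w)+\abs{w\cdot z_i}+\abs{w^*\cdot z_i}
\le\Big(\frac25+\frac7{40}+\frac7{40}\Big)\gamma=\frac34\gamma.
\]
Now $y_i\,w\cdot x_i\ge\gamma-\gamma\,\ell_i(w)$ by the definition of the loss, and $y_i\,w^*\cdot x_i\ge\gamma$ because the witness is clean. Since $\mu_j=x_i-z_i$, it follows that
\[
y_i\,w\cdot\mu_j\ge\frac\gamma4
\qquad\text{and}\qquad
y_i\,w^*\cdot\mu_j\ge\frac\gamma4.
\]
Hence $w$ and $w^*$ both give the label $y_i$ to a fresh $x\sim\D_j$, unless $\abs{u\cdot(x-\mu_j)}\ge\gamma/4$ for some $u\in\{w,w^*\}$. By the logconcave tail bound (Lemma~\ref{lem:tail}) and $\gamma\ge8\sigma(\log\frac1\epsilon+1)$, this has probability at most
\[
2e^{1-\gamma/(4\sigma)}\le2\epsilon^2/e\le\epsilon.
\]
Averaging over $j$ completes the proof.
\end{proof}

The target meets this loss threshold with room to spare.

\begin{lemma}[Loss of the target]\label{lem:target}
If $S$ is regular and $q$ is feasible, then $\ell(w^*;q\circ S)\le\frac3{10}m$.
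\end{lemma}

\begin{proof}
By Assumption~\ref{ass:margin}, $\ell_i(w^*)=0$ for $i\in G$. At most $\xi n$ indices lie outside $G$, and $\sum_iq_i(w^*\cdot x_i)^2\le\bar\sigma^2n$ by~\eqref{eq:soft}. So Cauchy--Schwarz and~\eqref{eq:par} give
\[
\ell(w^*;q\circ S)\le\sum_{i\notin G}q_i\Big(1+\frac{\abs{w^*\cdot x_i}}\gamma\Big)
\le\xi n+\frac{\bar\sigma}\gamma\sqrt\xi\,n
\le\frac m{256}+\frac{17m}{64}\le\frac3{10}m.\qedhere
\]
\end{proof}

\subsection{Sample complexity}\label{sec:sample}

The sample size is determined by a single lemma.

\begin{lemma}[Sample complexity for regularity]\label{lem:regular}
If $n$ satisfies~\eqref{eq:n}, then $S$ is regular with probability at least $1-\delta$, whatever the adversary does.
\end{lemma}

We take $G_j$ to be the clean samples from $\D_j$ that are close to $\mu_j$ in every coordinate. Dropping the others can only lower the second-moment matrix, so there is no truncation bias to estimate. The proof is in Appendix~\ref{app:sample}.

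\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proposition}[Feasibility]\label{prop:feasible}
If $S$ is regular, then the indicator vector $\one_G$ is feasible, and $F(\one_G)\le\frac34\bar\sigma^2$.
\end{proposition}

\begin{proof}
We have $\abs G\ge(1-\xi)n$. For $H\in\M$ and $i\in G_j$,
\[
x_i^\top Hx_i\le2z_i^\top Hz_i+2\mu_j^\top H\mu_j\le2z_i^\top Hz_i+2r^2.
\]
Summing over $G$ and using~\eqref{eq:regular} gives $F(\one_G)\le3\sigma^2+2r^2\le\frac34\bar\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:regular}, $S$ is regular with probability at least $1-\delta$. In that case Step 2 finds a feasible $q$, by Proposition~\ref{prop:feasible}. Since $w^*\in\W$ and $m\ge1$, Lemma~\ref{lem:target} gives
\[
\ell(\hat w;q\circ S)\le\ell(w^*;q\circ S)+\frac1{30}\le\frac m3.
\]
Theorem~\ref{thm:correct} yields $\err_\D(\hat w)\le\epsilon$. Steps 2 and 3 take polynomial time by the ellipsoid method, as we verify in Appendix~\ref{app:time}.
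\end{proof}

\section{Conclusion}

The theorem of Zeng and Shen follows from a comparison of two loss values and one averaging step in each mixture component. Sparsity enters the error analysis only through $w^*\in\W$ and the inequality $\norm H_1\le s$ in Lemma~\ref{lem:regular}. Our argument does use the mixture structure and a near-minimal loss. The gradient method of~\cite{Tal20} keeps a wider scope, since it applies to other distributions with dense pancakes and to critical points of some nonconvex losses.

\appendix

\section{Analysis on Sample Complexity}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Generate each clean sample by first choosing its component uniformly. Put $L=1+\log(2d/\eta_0)$. Let $G_j$ consist of the indices $i$ of clean samples from component $j$ for which $z_i=x_i-\mu_j$ has $\norm{z_i}_\infty\le L\sigma$, and set $z_i=0$ for samples that are not clean. The variables $(z_i,\one\{i\in G_1\},\dots,\one\{i\in G_k\})$ are i.i.d.\ over $i$ and do not involve the adversary's choices.

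By Lemma~\ref{lem:tail}, a draw from any component fails the $L_\infty$ bound with probability at most $de^{1-L}=\eta_0/2$. Therefore
\[
\frac{1-\frac32\eta_0}k\le\Pr(i\in G_j)\le\frac1k,
\qquad
\Pr(i\notin G)\le\frac32\eta_0.
\]
Apply Lemma~\ref{lem:bernstein} to $\one\{i\notin G\}$ with $B=1$, $v=\frac32\eta_0$ and $t=\frac12\eta_0$. It gives $\abs G\ge(1-\xi)n$, except with probability $2e^{-n\eta_0/16}\le\delta/2$.

Next consider the $k(d^2+1)$ variables
\[
\one\{i\in G_j\}
\quad\text{and}\quad
\one\{i\in G_j\}\,\frac{z_{ia}z_{ib}}{\sigma^2}
\qquad(j\in[k],\ a,b\in[d]).
\]
Each is at most $B=L^2$ in absolute value. By Lemma~\ref{lem:tail}, each coordinate of $(x-\mu_j)/\sigma$ has fourth moment at most $\int_0^\infty4t^3e^{1-t}\,dt=24e<66$ under $\D_j$. So, by Cauchy--Schwarz, each variable has second moment at most $v=66/k$. By Lemma~\ref{lem:bernstein}, all their averages over $i\in[n]$ are within $t=1/(16ks)$ of their means, except with probability
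\[
2k(d^2+1)\exp\Big(-\frac n{2^{16}k(s^2+sL^2)}\Big)\le\frac\delta2.
\]
Both bounds by $\delta/2$ follow from~\eqref{eq:n} when $C$ is large enough.

Suppose that neither failure occurs. Then $\abs{G_j}\ge(1-\frac32\eta_0-\frac1{16})m\ge\frac78m$. The matrix $A_j=\frac1n\sum_{i\in G_j}z_iz_i^\top$ satisfies $\E A_j\preceq\frac1k\Sigma_j\preceq\frac{\sigma^2}kI_d$. Hence, for every $H\in\M$,
\[
\tr(HA_j)\le\tr(H\,\E A_j)+\norm H_1\max_{a,b}\abs{(A_j-\E A_j)_{ab}}
\le\frac{\sigma^2}k+s\cdot\frac{\sigma^2}{16ks}\le\frac{3\sigma^2}{2k}.
\]
Multiplying by $n$ gives the second inequality in~\eqref{eq:regular}.
\end{proof}

\section{Running Time}\label{app:time}

Let $\Q$ be the polytope given by the first two constraints of~\eqref{eq:soft}, and view $\M$ inside the symmetric matrices with the Frobenius norm. The sets $\M$, $\Q$ and $\W$ have polynomial-time membership tests and diameter at most $2\sqrt n$. They contain balls of radii $1/(2d)$, $\xi/2$ and $1/d$ about $I_d/(2d)$, $(1-\xi/2)\one_{[n]}$ and $0$, respectively. The objectives below have Lipschitz constants polynomial in $n$, $1/\gamma$, $\norm q_2$ and $\max_i\norm{x_i}_2$. So Lemma~\ref{lem:ellipsoid} applies to each.

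On $\M$, it evaluates the convex function $F$ to any accuracy. On $\Q$, it then minimizes $F$ to within $\bar\sigma^2/4$. If $S$ is regular, Proposition~\ref{prop:feasible} shows that the resulting $q$ satisfies~\eqref{eq:soft} exactly. On $\W$, it minimizes $\ell(\cdot\,;q\circ S)$ to within $1/30$.

\section{Useful Lemmas}

These three standard results are the only ones we use without proof.

\begin{lemma}[Logconcave tail bound, {\cite[Section~5]{LV07}}]\label{lem:tail}
Let $x$ be a logconcave random vector with mean $\mu$ and covariance $\Sigma\preceq\sigma^2I_d$. For all $u$ with $\norm u_2\le1$ and all $t\ge0$,
\[
\Pr\big(\abs{u\cdot(x-\mu)}\ge t\sigma\big)\le e^{1-t}.
\]
\end{lemma}

\begin{lemma}[Bernstein's inequality, {\cite[Chapter~2]{BLM13}}]\label{lem:bernstein}
Let $Z_1,\dots,Z_n$ be i.i.d.\ real random variables with $\abs{Z_i}\le B$ and $\E Z_i^2\le v$. For all $t>0$,
\[
\Pr\Big(\Big\lvert\frac1n\sum_{i=1}^nZ_i-\E Z_1\Big\rvert\ge t\Big)\le2\exp\Big(-\frac{nt^2}{2v+2Bt}\Big).
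\]
\end{lemma}

\begin{lemma}[Ellipsoid method, {\cite[Section~4.3]{GLS88}}]\label{lem:ellipsoid}
Let $K\subseteq\R^N$ be a compact convex set that has a polynomial-time membership test, has diameter at most $R$, and contains a given ball of radius $\rho$. Let $f:\R^N\to\R$ be convex, $\Lambda$-Lipschitz, and computable to any given number of bits in polynomial time. For $\alpha>0$, a point of $K$ with value at most $\min_Kf+\alpha$ can be found in time polynomial in $N$, the input length, and the bit lengths of $R,\rho,\Lambda,\alpha$.
\end{lemma}

The formulation in~\cite{GLS88} returns a point within a prescribed distance of $K$. Contracting it slightly toward the center of the given ball yields the version above.

\end{document}
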